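# Periodic Scenario Trees: The Exact Worst-Case Price of Linear Gains and the Shortest Stabilizing Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a linear interpolating tree periodic controller can lose against the best causal nonlinear controller of a polytopic uncertain linear system. For $m$ inputs and period $N$, the worst-case ratio of the two decay rates, over all state dimensions and numbers of vertices, is exactly $(1+N\lambda_m)^{1/N}$. Here $\lambda_m\le\sqrt m$ is the maximal projection constant, so the ratio is $(N+1)^{1/N}$ for a single input. This gives an exact formula for the shortest period that stabilizes every system with $m$ inputs and a given decay margin. No such bound holds for the period required by the associated linear matrix inequalities: even at a fixed margin, their feasible periods can form any cofinite set that is closed under multiples. For symmetric constraints, we also find the exact worst-case factor by which a contractive polytope must be shrunk to become robust periodic invariant. The upper bounds are existence results, and the extremal systems have a state dimension that is exponential in the period.

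## 1 Introduction

The best controller for an uncertain linear system is usually nonlinear. For polytopic systems with arbitrarily varying parameters, stabilizability is characterized by contractive polytopes [2], and the resulting feedback cannot always be replaced by a linear one [3]. Several designs enlarge the class of linear controllers while retaining a synthesis by Linear Matrix Inequalities (LMIs). They use periodic gains [4], periodic gains acting on stored states [5], or gains that depend on past parameter values [6].

Abdelsalam, Subramanian and Engell [1] combine periodicity with path dependence. Their Linear Interpolating Tree Periodic Controller (LITPC) has one gain for each inner node of a scenario tree of depth $N$, and it restarts the tree every $N$ steps. They prove that their LMIs are feasible for some $N$ whenever a stabilizing LITPC exists. They also note [1, Remark 4] that the first feasible $N$ need not be the shortest period of a stabilizing controller. The distinction matters because the tree that is stored online grows exponentially with the period. It raises the question of how far the period could be reduced by any design method, with any Lyapunov function.

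The same question arises under constraints. The methods in [1, 4] produce periodic invariant ellipsoids. If other shapes are allowed, the remaining restriction is the linearity of the gains, and one would like to know what it costs.

### 1.1 Contributions

Let $m$ be the number of inputs and $\rho_*$ the optimal decay rate over all causal controllers. All worst cases below range over arbitrary state dimensions and numbers of vertices.

1. The best decay rate of LITPCs of period $N$ is at most $(1+N\lambda_m)^{1/N}\rho_*$. A family of examples shows that this factor is optimal for every $N$ and $m$ (Theorem 1).
2. For $0<\rho<1$, the shortest period that suffices for all systems with $\rho_*<\rho$ is the least $N\ge1$ with $(1+N\lambda_m)\rho^N\le1$ (Corollary 1).
3. We characterize the sets of periods for which the LMIs of [1] can be feasible. The first feasible period can be arbitrarily large even when the margin is fixed and a static gain stabilizes the system (Theorem 2).
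4. Under symmetric constraints and for $0<\rho<1$, some LITPC makes a $\rho$-contractive symmetric polytope robust periodic invariant once it is shrunk by any factor larger than $\max_{k\ge1}(1+k\lambda_m)\rho^{k-1}$. This threshold is optimal, however long the period (Theorem 3).

Appendix A constructs the extremal systems, Appendix B proves the results of the main text, and Appendix C contains two auxiliary lemmas.

### 1.2 Progress Over Existing Results

The closest result after [1] is due to Alves Lima, Della Rossa and Girard [7]. They show that tree LMIs detect every stabilizable switched system. Given a controller with $\|x_t\|\le cr^t\|x_0\|$, their proof takes a depth $N$ with $cr^N<1/\sqrt{n_x}$. That depth depends on the state dimension $n_x$ and on the overshoot $c$. The period obtained here depends on neither, and it has a matching lower bound.

The optimal rate is studied in [9]. Memory is unnecessary if nonlinear feedback is allowed [8], and linear feedback suffices for fixed-time stabilization [18]. It is known that quadratic certificates can be very conservative or very complex [10, 11]. Theorem 2 adds an exact description of the feasible periods. Bounds for affine policies in two-stage robust optimization [12] address a related question with a single stage of recourse.

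For $N=1$, our upper bound follows from the classical theory of projections onto $m$-dimensional subspaces [13]. Applying that theory step by step gives a loss of $(1+\lambda_m)^N$ per period. Applying it to the whole tree also gives an exponential bound. The main point of this paper is that the losses of successive stages can be made to add, and that nothing better is possible.

Several tools are borrowed. Weighted orthogonal projections and trace duality are standard in the study of projection constants [14–16]. The choice of weights uses the Gale–Nikaido fixed point argument from equilibrium theory. The lower bound draws on the unboundedness of martingale transforms in the supremum norm, and its additive term $1$ reflects Daugavet's identity [17].

### 1.3 Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Absolute values and inequalities of vectors are elementwise. Symmetric matrices are compared in the semidefinite order. The vector of ones is $\mathbf 1$, the identity is $\mathbf I$, and $e_a$ is a standard basis vector. A word $v$ has length $|v|$, and $\emptyset$ is the empty word. A *symmetric polytope* is a compact polytope $\mathcal C=-\mathcal C$ with nonempty interior.

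For $m\ge1$, define

$$
\lambda_m=\sup\Big\{\sum_{a,b}p_ap_b\,|g_a^Tg_b| \;:\; p_a\ge0,\ \sum_ap_a=1,\ g_a\in\mathbb R^m,\ \sum_ap_ag_ag_a^T\le\mathbf I\Big\}, \tag{1}
$$

where the index set is finite but arbitrary. The Cauchy–Schwarz inequality gives $\lambda_m\le\sqrt m$, and a single atom gives $\lambda_m\ge1$. In particular, $\lambda_1=1$.

By a formula of Chalmers and Lewicki, $\lambda_m$ is the largest absolute projection constant of an $m$-dimensional real normed space. Known values include $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$ [15, 16]. Our proofs use only (1).

### 1.4 System Description and Preliminaries

Let $\Gamma=\{1,\dots,n_d\}$ and consider

$$
x_{t+1}=A_tx_t+B_tu_t,\qquad (A_t,B_t)\in Co\{(\bar A_i,\bar B_i):i\in\Gamma\}, \tag{2}
$$

with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^m$, where $Co$ denotes the convex hull.

**Assumption 1.** The pair $(A_t,B_t)$ varies arbitrarily in the polytope. When $u_t$ is chosen, $x_t$ is known and $(A_t,B_t)$ is not.

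**Definition 1.** A *causal controller* chooses $u_t$ as any function of $x_0,\dots,x_t$ and of the pairs $(A_s,B_s)$ with $s<t$. It *achieves the rate* $r>0$ if, for some $c$, all closed-loop trajectories satisfy $\|x_t\|\le cr^t\|x_0\|$. The infimum of the achievable rates is $\rho_*$.

The nodes of the scenario tree are the words over $\Gamma$ of length at most $N$. Those of length less than $N$ are *inner* nodes. A *tree trajectory* consists of states and inputs satisfying

$$
x_{vi}=\bar A_ix_v+\bar B_iu_v,\qquad |v|<N,\quad i\in\Gamma .
$$

**Definition 2 ([1]).** An *LITPC of period $N$* is given by gains $K_v$, $|v|<N$. At the start of each period, it computes the tree trajectory with $u_v=K_vx_v$ whose root $x_\emptyset$ is the measured state. At step $j$ of the period, it writes the measured state as a convex combination $\sum_{|v|=j}\beta_vx_v$ and applies $\sum_{|v|=j}\beta_vu_v$.

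The next state is then a convex combination of the nodes of depth $j+1$, so the weights always exist. As in [1], guarantees must hold for every admissible choice of weights. Let $\rho_N$ be the infimum of the rates achieved by LITPCs of period $N$. We call $N$ a *stabilizing period* if $\rho_N<1$.

For given gains, write $x_v=\Psi_vx_\emptyset$. Two facts will be used.

- **(F1)** If $\Psi_w\mathcal C\subseteq c\,\mathcal C$ for a symmetric polytope $\mathcal C$ and all $w\in\Gamma^N$, the LITPC achieves the rate $c^{1/N}$. This follows from convexity and the boundedness of the finitely many $\Psi_v$.
- **(F2)** Every path of the tree is a possible closed-loop trajectory, obtained by putting all weight on the true node. Hence a real eigenvalue $c$ of some $\Psi_w$, $w\in\Gamma^N$, excludes all rates below $|c|^{1/N}$.

**Definition 3.** A symmetric polytope $\mathcal C$ is *$r$-contractive* if for every $x\in\mathcal C$ there is $u$ with $\bar A_ix+\bar B_iu\in r\mathcal C$ for all $i\in\Gamma$. If constraints are imposed, $(x,u)$ must also satisfy them.

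The existence of an $r$-contractive polytope implies $\rho_*\le r$.

## 2 Limits of Linear Interpolating Tree Periodic Controllers

**Main Idea:** Minimizing the largest output on a tree leads to a nonlinear policy. Minimizing a weighted sum of squared outputs leads to gains $u_v=K_vx_v$. We choose the weights so that the second policy is close to the first for all initial states at once. Each node contributes a projection of rank at most $m$. Nodes of equal depth act on disjoint sets of outputs, so a whole level of the tree costs only $\lambda_m$.

Let $\mathcal O$ be a finite nonempty set of scalar outputs. Each $o\in\mathcal O$ is attached to an inner node $v(o)$ and has the form

$$
y_o=a_o^Tx_{v(o)}+b_o^Tu_{v(o)} .
$$

Put $d(o)=|v(o)|+1$.

**Lemma 1.** *For every $\eta>0$ there are gains $K_v$ with the following property. Let $y$ be the output vector of any tree trajectory. Let $\hat y$ be the output vector that the gains generate from the same root state. Then*

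$$
|\hat y_o|\le\big(1+d(o)\lambda_m+\eta\big)\|y\|_\infty\qquad\text{for all }o\in\mathcal O .
$$

*Proof.* See Appendix B.

### 2.1 The Exact Loss in Decay Rate

**Theorem 1.** *Let $m\ge1$.*

*A. Every system (2) with $m$ inputs satisfies, for all $N\ge1$,*

$$
\rho_*\le\rho_N\le(1+N\lambda_m)^{1/N}\rho_* .
$$

*B. For every $L\ge1$, $\rho>0$ and $\eta\in(0,1)$, there is a system with $m$ inputs and $\rho_*=\rho$ such that*

$$
\rho_N\ge(1+N\lambda_m-\eta)^{1/N}\rho\qquad\text{for all }N\in\{1,\dots,L\}.
$$

*Proof.* See Appendix B.

**Remark 1.** The proof of part B uses only that the inputs on the tree are linear in the root state. It therefore also covers periodic controllers that are linear in all states of the current period, as in [5], even if their gains depend on the earlier vertices of that period.

### 2.2 The Shortest Stabilizing Period

For $\rho\in(0,1)$, define

$$
N_m(\rho)=\min\{N\ge1:(1+N\lambda_m)\rho^N\le1\}.
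$$

**Corollary 1.** *For every system with $m$ inputs and $\rho_*<\rho$, all periods $N\ge N_m(\rho)$ are stabilizing. For some such system, no shorter period is stabilizing.*

*Proof.* See Appendix B.

**Example 1.** For a single input the condition is $(N+1)\rho^N\le1$, which gives the following values.

| $\rho$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $N_1(\rho)$ | 1 | 3 | 6 | 12 | 34 |

Thus period 6 suffices for every single-input system with $\rho_*<0.7$, whatever its size. No design method can guarantee period 5.

### 2.3 The Periods Accepted by the LMIs

The proofs of Lemma 3 and Theorem 2 in [1] show that, for fixed $N$, the synthesis LMIs (13)–(14) of that paper are feasible if and only if there are gains and a matrix $P>0$ with

$$
\Psi_w^TP\Psi_w<P\qquad\text{for all }w\in\Gamma^N. \tag{3}
$$

Let $\mathcal N$ be the set of such $N$.

**Theorem 2.**

*A. The set $\mathcal N$ is either empty, or cofinite and closed under multiples.*

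*B. Fix $\rho\in(0,1)$. Every cofinite set of positive integers that is closed under multiples equals $\mathcal N$ for some single-input system on which $u=0$ achieves the rate $\rho$.*

*Proof.* See Appendix B.

**Remark 2.** In part B every period is stabilizing, yet the first period accepted by the LMIs can be arbitrarily large. Feasibility is also not monotone in $N$, so the incremental search of [1, Remark 4] cannot in general be replaced by bisection.

## 3 Constrained Systems and Periodic Invariance

Now impose the symmetric constraints

$$
|Fx_t+Eu_t|\le\mathbf 1 . \tag{4}
$$

A set is *robust periodic invariant* under an LITPC of period $N$ if all closed-loop trajectories that start in it satisfy (4) for $t<N$ and lie in it at $t=N$ [1, 4]. For $\rho\in(0,1)$, define

$$
\gamma_m(\rho)=\max_{k\in\mathbb Z_{\ge1}}(1+k\lambda_m)\rho^{k-1}\le1+\frac{\lambda_m}{1-\rho}.
$$

**Theorem 3.** *Let $m\ge1$ and $\rho\in(0,1)$.*

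*A. Let $\mathcal C$ be a $\rho$-contractive symmetric polytope for (2), (4). Let $\gamma>\gamma_m(\rho)$, and let $N$ satisfy $(1+N\lambda_m)\rho^N<1$. Then some LITPC of period $N$ achieves a rate below one and makes $\gamma^{-1}\mathcal C$ robust periodic invariant.*

*B. Let $0<\gamma<\gamma_m(\rho)$. There are a system with $m$ inputs, constraints (4) and a $\rho$-contractive symmetric polytope $\mathcal C$ such that every LITPC, of any period, violates (4) on some trajectory that starts in $\gamma^{-1}\mathcal C$.*

*Proof.* See Appendix B.

**Remark 3.** In part B, no robust periodic invariant set of an LITPC contains $\gamma^{-1}\mathcal C$. This loss therefore remains if the ellipsoids of [1] are replaced by sets of any other shape.

## 4 Conclusion

Linear gains on a periodic scenario tree cost a factor of exactly $1+N\lambda_m$ per period in the worst case. The same law determines the worst-case shortest stabilizing period and, under symmetric constraints, the worst-case shrinkage of contractive polytopes. Quadratic LMIs can require arbitrarily longer periods than the controllers themselves. We do not give an efficient method for computing the gains of Lemma 1, and we do not determine the worst case for a fixed state dimension.

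## Appendix A: The Extremal Systems

Fix $m,L\ge1$, $\rho>0$ and $\eta\in(0,1)$, and put $\delta=\eta/(L+1)$. Lemma 4 in Appendix C provides a set $\Omega$ of size $q$ and the following data:

- a symmetric matrix $M\in[-1,1]^{\Omega\times\Omega}$ with zero diagonal and $M\mathbf 1=0$;
- orthogonal eigenvectors $g^1,\dots,g^{m'}$ of $M$, with $m'\le m$, each orthogonal to $\mathbf 1$.

Their eigenvalues $\theta_j$ and the size $q$ satisfy

$$
\frac1q\sum_j\theta_j\ge\lambda_m-\delta,\qquad\frac m{q-1}\le\delta . \tag{5}
$$

For $\omega\in\Omega$, put $g(\omega)=(g^1(\omega),\dots,g^{m'}(\omega),0,\dots,0)^T\in\mathbb R^m$.

**Functions that the input can cancel.** For $1\le k\le L$, let $\mathcal Z_k\subseteq\mathbb R^{\Omega^k}$ consist of the functions

$$
z_a(w)=\sum_{t=1}^kg(w_t)^Ta_{w_1\dots w_{t-1}},\qquad a_v\in\mathbb R^m .
$$

These functions have mean zero. An orthogonal basis of $\mathcal Z_k$ is

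$$
z_{v,j}=e_v\otimes g^j\otimes\mathbf 1^{\otimes(k-t)},\qquad1\le t\le k,\quad v\in\Omega^{t-1},\quad j\le m'.
$$

**The restart vectors.** Define

$$
J_k=\mathbf I-\sum_{\tau=1}^k\mathbf I^{\otimes(\tau-1)}\otimes M\otimes(\mathbf 1\mathbf 1^T)^{\otimes(k-\tau)} .
$$

Since $M$ has zero diagonal, the diagonal entries of $J_k$ equal $1$. For $w\ne w'$, the entry is $-M(w_\tau,w'_\tau)$, where $\tau$ is the first position at which the words differ. So all entries lie in $[-1,1]$.

Apply the $\tau$-th summand to $z_{v,j}$, where $|v|=t-1$. The result is zero for $\tau<t$ because $\mathbf 1^Tg^j=0$, and for $\tau>t$ because $M\mathbf 1=0$. Hence

$$
J_kz_{v,j}=(1-\theta_jq^{k-t})z_{v,j}.
$$

The symmetric matrix $J_k$ therefore commutes with the orthogonal projection $Q_k$ onto $\mathcal Z_k$. Put $W_k=(\mathbf I-Q_k)J_k$. Then $W_k$ vanishes on $\mathcal Z_k$, and

$$
\begin{aligned}
q^{-k}\operatorname{tr}W_k
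&=1-q^{-k}\sum_{t=1}^kq^{t-1}\sum_j(1-\theta_jq^{k-t})\\
&\ge1-\frac m{q-1}+\frac kq\sum_j\theta_j\ \ge\ 1+k\lambda_m-\eta .
\end{aligned} \tag{6}
$$

For $w\in\Omega^k$, let $s_w=W_ke_w$. This vector is the sum of $J_ke_w$, whose maximum norm is $1$, and an element of $\mathcal Z_k$.

**The system.** The state space is $\mathbb R^{\Omega^L}$. A function on $\Omega^k$ is regarded as a state that depends only on the first $k$ letters. For $\omega\in\Omega$, put

$$
T_\omega(x,u)(w_1,\dots,w_L)=x(\omega,w_1,\dots,w_{L-1})+g(\omega)^Tu ,
$$

and let $\ell_\omega(x,u)$ be the mean of the function $T_\omega(x,u)$. There are two kinds of vertices, both linear in $(x,u)$.

- The *shift* vertex $\omega$ gives $x^+=\rho\,T_\omega(x,u)$.
- The *restart* vertex $(\omega,w)$, with $w\in\Omega^k$ and $1\le k\le L$, gives $x^+=\rho\,\ell_\omega(x,u)\,s_w$.

When constraints are needed, we use

$$
|\ell_\omega(x,u)|\le1\qquad\text{for all }\omega\in\Omega . \tag{7}
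$$

Let $\mathcal C$ be the set of states $b+z_a$ with $\|b\|_\infty\le1$, $z_a\in\mathcal Z_L$ and $\|a_v\|_\infty\le R$ for all $v$. Choose $R$ so large that $\mathcal C$ contains every $s_w$. The set $\mathcal C$ is a symmetric polytope.

**Lemma 2.**

*A. The polytope $\mathcal C$ is $\rho$-contractive subject to (7). The unconstrained system has $\rho_*=\rho$.*

*B. Let $1\le k\le L$, and let the inputs at the nodes of depth less than $k$ be linear in the root state. There are $w\in\Omega^k$ and $\alpha\ge1+k\lambda_m-\eta$ with the following property. If the root is $s_w$ and $v$ is the node reached by the shifts $w_1,\dots,w_{k-1}$, then*

$$
\ell_{w_k}(x_v,u_v)=\alpha\rho^{k-1}.
$$

*In particular, the restart vertex $(w_k,w)$ leads from this node to the state $\alpha\rho^ks_w$.*

*Proof.* A. For $x=b+z_a\in\mathcal C$, take $u=-a_\emptyset$. Then

$$
T_\omega(x,u)(w)=b(\omega,w_1,\dots,w_{L-1})+\sum_{t=1}^{L-1}g(w_t)^Ta_{\omega w_1\dots w_{t-1}} .
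$$

This function lies in $\mathcal C$, and its mean lies in $[-1,1]$. So (7) holds and all successors lie in $\rho\mathcal C$. In particular, $\rho_*\le\rho$.

For the reverse inequality, start from the constant function $1$. Since $\sum_\omega g(\omega)=0$, every input $u$ admits a shift $\omega$ with $g(\omega)^Tu\ge0$. Under these shifts, $x_t$ remains a constant function with value at least $\rho^t$.

B. Write $u_v=U_vx$, and restrict the root $x$ to $\mathbb R^{\Omega^k}$. For $w\in\Omega^k$ and $v=w_1\dots w_{k-1}$, iterating the shifts gives

$$
\rho^{1-k}\ell_{w_k}(x_v,u_v)=x(w)+\sum_{t=1}^k\rho^{1-t}g(w_t)^TU_{w_1\dots w_{t-1}}x=\big((\mathbf I+D)x\big)(w),
$$

where $D$ is a linear map with range in $\mathcal Z_k$. Thus $W_kD=0$, and

$$
\sum_{w\in\Omega^k}\big((\mathbf I+D)s_w\big)(w)=\operatorname{tr}\big((\mathbf I+D)W_k\big)=\operatorname{tr}W_k .
$$

By (6), one of the $q^k$ summands is at least $1+k\lambda_m-\eta$. Take it as $\alpha$. ∎

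**Illustration 1.** The mechanism is visible for $m=k=1$ and $\rho=1$, even with a small $\Omega$. Take $\Omega=\{1,2\}\times\{\pm1\}$ and $g(a,\sigma)=\sigma$. Let $M((a,\sigma),(b,\tau))$ equal $\sigma\tau$ for $a\ne b$ and zero otherwise. Then $q=4$ and $\theta_1=2$.

With the ordering $g=(1,-1,1,-1)^T$, the first restart vector is

$$
(\tfrac54,-\tfrac14,-\tfrac34,\tfrac34)^T=(1,0,-1,1)^T+\tfrac14g .
$$

The input $-1/4$ reduces its maximum norm to $1$. The other three restart vectors are handled in the same way. However, $\sum_\omega g(\omega)s_\omega=0$, so every linear gain $K$ has $g(\omega)Ks_\omega\ge0$ for some $\omega$. The corresponding restart vertex multiplies $s_\omega$ by at least $5/4$.

**Remark 4 (choice of interpolation weights).** Theorem 1.B remains true if the controller may select its weights $\beta_v$ favourably. Append a decoupled block with basis $e_a$, $a\in\Gamma^L$, on which vertex $i$ acts by $e_{a_1\dots a_L}\mapsto\rho e_{a_2\dots a_Li}$. This leaves $\rho_*$ unchanged.

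If the block starts at a basis vector, its values at the nodes of any one depth up to $L$ are linearly independent. The weights along vertex sequences are then unique. Take $w$ from Lemma 2.B with $k=N$, applied to roots of the form $(x,0)$, and repeat the resulting scenario. After $j$ periods, the trajectories from $(s_w,e_a)$ and $(0,e_a)$ differ by $((\alpha\rho^N)^js_w,0)$. This gives the same lower bound on the rate.

## Appendix B: Proofs

**Proof of Lemma 1.** Let $\mu$ be a probability vector on $\mathcal O$ with positive entries. Orthogonality in this proof refers to $\langle y,y'\rangle=\sum_o\mu_oy_oy'_o$.

*Step 1: least squares gives gains.* Set $V_w=0$ for $|w|=N$, and define backwards

$$
V_v(x)=\min_u\Big[\sum_{o:\,v(o)=v}\mu_o(a_o^Tx+b_o^Tu)^2+\sum_{i\in\Gamma}V_{vi}(\bar A_ix+\bar B_iu)\Big].
$$

By induction, the bracket is a positive semidefinite quadratic form in $(x,u)$. It therefore has a minimizer $u=K_vx$, and $V_v$ is again a positive semidefinite quadratic form. By dynamic programming, these gains minimize $\sum_o\mu_oy_o^2$ over all tree trajectories with a given root.

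Let $Z$ be the space of output vectors of tree trajectories with root zero, and let $\Pi$ be the orthogonal projection onto $Z$. The output vectors that share the root of $y$ form the affine space $y+Z$. Its element of least norm is unique, so

$$
\hat y=y-\Pi y . \tag{8}
$$

*Step 2: splitting the projection.* For an inner node $v$, let $\mathcal O_v$ be the set of outputs attached to $v$ or its descendants. Let $Z_v\subseteq Z$ be the subspace obtained by allowing nonzero inputs only at $v$ and its descendants. Set $Z_w=\{0\}$ for $|w|=N$.

Vectors in $Z_v$ vanish outside $\mathcal O_v$. The spaces $Z_{vi}$, $i\in\Gamma$, thus have disjoint supports and are mutually orthogonal. Their sum has codimension at most $m$ in $Z_v$, because only the input $u_v$ is missing. Let $H_v$ be the orthogonal complement of this sum in $Z_v$, and let $\Pi_v$ be the orthogonal projection onto $H_v$. By induction, $Z$ is the orthogonal sum of the spaces $H_v$. Hence $\Pi=\sum_v\Pi_v$.

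Let $h_v(o)\in\mathbb R^m$ list the values at $o$ of an orthonormal basis of $H_v$, padded with zeros. Then

$$
(\Pi_vy)_o=\sum_{o'}\mu_{o'}h_v(o)^Th_v(o')\,y_{o'},\qquad\sum_o\mu_oh_v(o)h_v(o)^T\le\mathbf I .
$$

Together with (8), this gives

$$
|\hat y_o|\le\big(1+\Phi_\mu(o)\big)\|y\|_\infty,\qquad\Phi_\mu(o)=\sum_v\sum_{o'}\mu_{o'}|h_v(o)^Th_v(o')| . \tag{9}
$$

*Step 3: a bound on average.* If $\mathcal O_v$ is empty, then $h_v=0$. Otherwise, apply (1) on $\mathcal O_v$ with $p_o=\mu_o/\mu(\mathcal O_v)$ and $g_o=\sqrt{\mu(\mathcal O_v)}\,h_v(o)$. In both cases,

$$
\sum_{o,o'}\mu_o\mu_{o'}|h_v(o)^Th_v(o')|\le\lambda_m\,\mu(\mathcal O_v).
$$

Each output $o$ belongs to exactly $d(o)$ of the sets $\mathcal O_v$. Summing over $v$ gives

$$
\sum_o\mu_o\Delta_\mu(o)\le0,\qquad\text{where }\Delta_\mu(o)=\Phi_\mu(o)-d(o)\lambda_m . \tag{10}
$$

*Step 4: choosing the weights.* Each $\Pi_v$ is the difference of the orthogonal projections onto $Z_v$ and $\sum_iZ_{vi}$. These subspaces do not depend on $\mu$, so $\Pi_v$ is continuous on the set of positive $\mu$. The number $\Phi_\mu(o)$ is a sum of absolute row sums of the matrices $\Pi_v$, so it is continuous too.

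Fix $\varepsilon\in(0,1)$. For any probability vector $\nu$ on $\mathcal O$, put

$$
\mu(\nu)=(1-\varepsilon)\nu+\varepsilon\mathbf 1/|\mathcal O| .
$$

Map $\nu$ to the set of probability vectors supported on the maximizers of $\Delta_{\mu(\nu)}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\nu$.

Take $\mu=\mu(\nu)$. Since $\Delta_\mu\ge-N\lambda_m$, inequality (10) yields

$$
0\ge(1-\varepsilon)\max_o\Delta_\mu(o)-\varepsilon N\lambda_m .
$$

For small $\varepsilon$ we obtain $\max_o\Delta_\mu(o)\le\eta$. The lemma now follows from (9). ∎

**Proof of Theorem 1.** A. An LITPC with any rule for selecting its weights is a causal controller, so $\rho_*\le\rho_N$.

Let $r>\rho_*$. Lemma 3 gives an $r$-contractive symmetric polytope $\mathcal C=\{x:|Gx|\le\mathbf 1\}$. To each node $v$ of depth $N-1$, attach as outputs the entries of $G(\bar A_ix_v+\bar B_iu_v)$, $i\in\Gamma$.

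By contractivity and scaling, every root in $\mathcal C$ has a tree trajectory with $x_v\in r^{|v|}\mathcal C$ for all $v$. Its outputs satisfy $\|y\|_\infty\le r^N$. The gains of Lemma 1 therefore give

$$
\Psi_w\mathcal C\subseteq(1+N\lambda_m+\eta)r^N\mathcal C\qquad\text{for all }w\in\Gamma^N .
$$

Apply (F1), and let $\eta\to0$ and $r\to\rho_*$.

B. Take the system of Appendix A. By Lemma 2.A, $\rho_*=\rho$. Consider any LITPC of period $N\le L$. Its tree inputs $K_v\Psi_vx_\emptyset$ are linear in the root. Lemma 2.B with $k=N$ gives a scenario of length $N$ that maps $s_w$ to $\alpha\rho^Ns_w$. Here $s_w\ne0$, since $\alpha>0$ is the value of a linear functional at $s_w$. The claim follows from (F2). ∎

**Proof of Corollary 1.** The function

$$
\psi(t)=\ln(1+t\lambda_m)+t\ln\rho \tag{11}
$$

is strictly concave, vanishes at zero and tends to $-\infty$. For positive integers $N$, we thus have $\psi(N)\le0$ exactly when $N\ge N_m(\rho)$. For these $N$, Theorem 1.A and $\rho_*<\rho$ give $\rho_N<1$.

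For the second claim, choose $\rho'\in(0,\rho)$ and $\eta\in(0,1)$ such that $(1+N\lambda_m-\eta)(\rho')^N>1$ for all $1\le N<N_m(\rho)$. Apply Theorem 1.B with $\rho'$ and $L=N_m(\rho)$. ∎

**Proof of Theorem 2.** A. Suppose (3) holds for $N$. Extend the gains to all words by restarting the tree every $N$ letters. Then (3) holds for every multiple of $N$. Moreover, $\Psi_w\to0$ uniformly as $|w|\to\infty$, so (3) holds for all sufficiently large lengths.

B. Let $\mathcal B$ be the complement of the prescribed set. It is finite and closed under divisors. Take all input matrices to be zero. If $\mathcal B$ is empty, take the zero system. Otherwise, we construct for each $p\in\mathcal B$ a block for which (3) fails exactly when $N$ divides $p$.

Choose a power of two $h$ with $h^{-1/(2p)}\le\rho$ for all $p\in\mathcal B$. Let $f_1,\dots,f_h$ be the orthonormal columns of a normalized Hadamard matrix, so that $|f_j^Te_i|=h^{-1/2}$.

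The block has layers $X_0=\mathbb R^h$ and $X_1=\dots=X_{p-1}=\mathbb R$. Its vertices are indexed by $(i,j)\in\{1,\dots,h\}^2$ and act cyclically:

$$
X_0\xrightarrow{\,f_j^T\,}X_1\xrightarrow{\,1\,}\cdots\xrightarrow{\,1\,}X_{p-1}\xrightarrow{\,e_i\,}X_0 .
$$

For $p=1$ the vertex is $e_if_j^T$. Each arrow has norm one, and each passage through $X_0$ contributes a factor of modulus $h^{-1/2}$. So the block achieves the rate $h^{-1/(2p)}\le\rho$.

*Case 1 ($N$ divides $p$).* By part A, it suffices to exclude $N=p$. The products of length $p$ leave $X_0$ invariant, and their restrictions include all matrices $e_if_i^T$. If (3) held, the restriction $P_0$ of the quadratic form to $X_0$ would satisfy $e_i^TP_0e_i<f_i^TP_0f_i$ for all $i$. Summing over $i$ gives $\operatorname{tr}P_0<\operatorname{tr}P_0$, a contradiction.

*Case 2 ($N$ does not divide $p$).* Index the layers modulo $p$. A product of length $N$ maps $X_k$ to $X_{k+N}$ with norm at most $c_k$. Here $c_k=h^{-1/2}$ if one of $k+1,\dots,k+N-1$ is a multiple of $p$, and $c_k=1$ otherwise.

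Every cycle of the permutation $k\mapsto k+N$ contains an index with $c_k<1$. Indeed, if the cycle through $k_0$ did not, all multiples of $p$ above $k_0$ would be congruent to $k_0$ modulo $N$, and $N$ would divide $p$. The product of the $c_k$ around each cycle is therefore below one. Hence there are $d_k>0$ with $d_{k+N}c_k<d_k$, and $P=\operatorname{diag}(d_k^2\mathbf I)$ satisfies (3).

Finally, take the direct sum of the blocks over $p\in\mathcal B$, with the common vertex index $(i,j)$. Condition (3) is solvable for the sum if and only if it is solvable for every block. It thus fails exactly on the divisors of elements of $\mathcal B$, that is, on $\mathcal B$. ∎

**Proof of Theorem 3.** A. Write $\mathcal C=\{x:|Gx|\le\mathbf 1\}$. Choose $\eta>0$ such that

$$
\gamma_m(\rho)+\eta\le\gamma,\qquad c:=(1+N\lambda_m+\eta)\rho^N<1 .
$$

To every inner node $v$, attach the entries of $\rho^{-|v|}(Fx_v+Eu_v)$ as outputs. At depth $N-1$, also attach the entries of $\rho^{-N}G(\bar A_ix_v+\bar B_iu_v)$, $i\in\Gamma$.

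By contractivity and scaling, every root in $\mathcal C$ has a tree trajectory with $\|y\|_\infty\le1$. From any such root, the gains of Lemma 1 therefore produce a trajectory with

$$
|Fx_v+Eu_v|\le\big(1+(|v|+1)\lambda_m+\eta\big)\rho^{|v|}\mathbf 1\le\gamma\mathbf 1
$$

at all inner nodes, and with $x_w\in c\,\mathcal C$ at all leaves.

By linearity, roots in $\gamma^{-1}\mathcal C$ give (4) at all inner nodes and leaves in $c\gamma^{-1}\mathcal C$. The actual pairs $(x_t,u_t)$ are convex combinations of the pairs at the nodes, and $x_N$ is a convex combination of the leaves. This proves robust periodic invariance. By (F1), the controller achieves the rate $c^{1/N}<1$.

B. Let $L$ be an index at which the maximum defining $\gamma_m(\rho)$ is attained. Then $L$ maximizes the function (11) over the positive integers. For $1\le N<L$, strict concavity gives

$$
\psi(N)>\tfrac NL\psi(L)\ge\tfrac NL\psi(N),
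$$

so $\psi(N)>0$. We can therefore choose $\eta\in(0,1)$ such that

$$
(1+L\lambda_m-\eta)\rho^{L-1}>\gamma,\qquad(1+N\lambda_m-\eta)\rho^N>1\quad\text{for }1\le N<L .
$$

Take the system and the polytope of Appendix A, with the constraints (7). Consider an LITPC of any period $N$.

*Case 1 ($N\ge L$).* Apply Lemma 2.B with $k=L$. Starting from $\gamma^{-1}s_w\in\gamma^{-1}\mathcal C$, the shifts $w_1,\dots,w_{L-1}$ lead to a state and input with $\ell_{w_L}=\alpha\rho^{L-1}/\gamma>1$. This violates (7).

*Case 2 ($N<L$).* Apply Lemma 2.B with $k=N$, start from $\gamma^{-1}s_w$, and repeat the resulting scenario. At time $jN+N-1$,

$$
\ell_{w_N}=\gamma^{-1}\alpha\rho^{N-1}(\alpha\rho^N)^j .
$$

Since $\alpha\rho^N>1$, constraint (7) is violated for large $j$. ∎

## Appendix C: Auxiliary Results

The first lemma is a version of the converse theorem in [2]. The proof is included to cover the controllers of Definition 1.

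**Lemma 3.** *For every $r>\rho_*$, the unconstrained system has an $r$-contractive symmetric polytope.*

*Proof.* Take a controller that achieves a rate $r'<r$ with constant $c$. Choose $T\ge1$ with $\sqrt{n_x}\,c\,(r'/r)^T\le1$. Running the controller from $e_k$ along all vertex sequences gives a tree trajectory $(x_v^k,u_v^k)$ of depth $T$. Put

$$
\mathcal C=Co\{\pm r^{-|v|}x_v^k:\ |v|<T,\ 1\le k\le n_x\}.
$$

This polytope contains the unit $\ell_1$ ball. By the choice of $T$, that ball contains $r^{-T}x_w^k$ whenever $|w|=T$.

At the generator $\pm r^{-|v|}x_v^k$, the input $\pm r^{-|v|}u_v^k$ gives the successors $\pm r^{-|v|}x_{vi}^k$, all of which lie in $r\mathcal C$. Convex combinations of these inputs serve all other points of $\mathcal C$. ∎

**Lemma 4.** *For every $m\ge1$ and $\delta\in(0,1)$, there are $\Omega$, $M$ and $g^1,\dots,g^{m'}$ with the properties listed at the start of Appendix A, including (5).*

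*Proof.* Choose a configuration in (1) with value above $\lambda_m-\delta/2$. After approximating the probabilities by rationals and shrinking the vectors slightly, we may assume that all $p_a$ are rational. After repeating atoms, we may assume that $p$ is uniform on $n$ points, with $n\ge2m/\delta$.

Let $C_{ab}=\operatorname{sign}(g_a^Tg_b)$ for $a\ne b$, and let $C_{aa}=0$. Let $Y$ be the matrix with entries $g_a^Tg_b/n$. The constraint in (1) gives $0\le Y\le\mathbf I$ and $\operatorname{tr}Y\le m$. Moreover,

$$
\frac1n\operatorname{tr}(CY)=\frac1{n^2}\sum_{a,b}|g_a^Tg_b|-\frac1n\operatorname{tr}Y\ge\lambda_m-\delta .
$$

In an orthonormal eigenbasis of $C$, the diagonal entries of $Y$ lie in $[0,1]$ and sum to at most $m$. So there are $m'\le m$ orthogonal eigenvectors $\xi^j$ of $C$ whose eigenvalues $\nu_j$ sum to at least $\operatorname{tr}(CY)$.

Now put $\Omega=\{1,\dots,n\}\times\{\pm1\}$ and

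$$
M\big((a,\sigma),(b,\tau)\big)=\sigma\tau C_{ab},\qquad g^j(a,\sigma)=\sigma\xi^j(a).
$$

The matrix $M$ is symmetric, has entries in $[-1,1]$ and has zero diagonal. Summing over the signs shows that $M\mathbf 1=0$ and $\mathbf 1^Tg^j=0$. The $g^j$ are orthogonal eigenvectors of $M$ with eigenvalues $\theta_j=2\nu_j$. Since $q=2n$, both inequalities in (5) follow. ∎
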